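# The Second-Order Cost of Estimating the Covariance Function in Longitudinal Regression

Claude

*Autonomous unpublished manuscript*

In a varying-coefficient partially linear model for longitudinal data, a known, a semiparametric, and a nonparametric covariance all lead to the same first-order limit for the regression coefficient. We separate them by finding the minimax order of the deficiency, the number of subjects lost relative to the information bound. The results assume known Hölder smoothness, a correctly specified covariance model with eigenvalues bounded away from zero, a nondegenerate design with exponential tails, and four error moments. With estimated weights, the deficiency bound also needs either normal errors or a conditional mean restriction on the covariates. For twice differentiable coefficient and covariance functions and a Lipschitz design regression, the deficiency has order $n^{1/4}$ whether the covariance is known or follows the semiparametric model of Fan, Huang, and Li. It has order $n^{5/17}$ for a nonparametric nonnegative definite covariance function, and order $n^{1/3}$ if definiteness is dropped. In the definite case, the covariance function itself has minimax integrated squared error $n^{-12/17}$, which is smaller than the bivariate smoothing rate $n^{-2/3}$. We also show that the limit stated by Fan, Huang, and Li for optimal weights requires an additional condition.

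KEY WORDS: Deficiency; Metric entropy; Nonnegative definite kernel; Second-order efficiency; Semiparametric varying coefficient model.

## 1. INTRODUCTION

Weighting by an estimated within-subject covariance is the usual route to efficient regression with longitudinal data. When visits are irregular, the covariance is a function, and the analyst must decide how much structure to give it. Fan, Huang, and Li (2007), hereafter FHL, combined a nonparametric variance with a parametric correlation in the model

$$y(t)=\mathbf x(t)^T\alpha(t)+\mathbf z(t)^T\beta+\varepsilon(t),\tag{1}$$

where $\alpha(t)\in\mathbb R^p$ and $\beta\in\mathbb R^q$. Their Theorem 1 states that a profile estimator of $\beta$ with deterministic weights is root-$n$ normal when $\alpha$ has two continuous derivatives. Fan and Wu (2008) added limit theory for the correlation parameters. Efficient estimators for partially linear models were given by Wang, Carroll, and Lin (2005) and Huang, Zhang, and Zhou (2007). Li (2011) and, for model (1), Cheng, Honda, and Li (2016) attained the information bound with a nonparametric covariance. Young and Shah (2024) and Zhou and Zhang (2026) studied learned weights in related models. These are first-order results, so they do not say what is lost by enlarging the covariance model.

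In this article we determine the order of the next term. Let $\mathcal I$ be the information matrix and $n$ the number of subjects. Under the conditions of Section 4, we construct an asymptotically normal estimator with estimated weights such that

$$\frac nq\,E(\hat\beta-\beta)^T\mathcal I(\hat\beta-\beta)\le 1+C\,\frac{d_n}{n},\qquad d_n=n^{\kappa}+n^{\nu/(2\gamma+\nu)},\tag{2}$$

and we prove that no estimator improves the order of $d_n$. The exponent $\kappa$ reflects the smoothness of $\alpha$ and of the design. The covariance has smoothness $\gamma$ and effective dimension $\nu$. For the FHL model, $\nu=1$. For a nonparametric covariance function one would expect $\nu=2$, but nonnegative definiteness lowers this to $(2\gamma+1)/(\gamma+1)$.

The closest second-order results concern independent observations. Linton (1995, 1996) expanded particular estimators in the partially linear and heteroscedastic linear models. Golubev and Härdle (2000) obtained second-order minimax estimators, with exact constants, in a partially linear model. Dalalyan, Golubev, and Tsybakov (2006) did so for a shift parameter and emphasized the link with nonparametric risk. For the covariance function, local linear smoothing of sparse data has integrated squared error of order $n^{-2/3}$ (Zhang and Wang 2016). Cai and Yuan (2010) obtained nearly univariate rates by assuming smoothness of the sample paths. We place the smoothness assumption on the kernel, and we know of no earlier derivation of the resulting exponent.

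Section 2 describes the covariance models and their estimation, and Section 3 defines $\hat\beta$. The upper and lower bounds appear in Section 4. Section 5 compares them with the theorem of FHL, and Section 6 discusses limitations. Conditions and proofs are in the Appendix.

## 2. ESTIMATION OF COVARIANCE FUNCTION

The subjects are independent copies of $(D,\mathbf y)$. The design $D$ consists of the number of visits $J\ge1$, the times $t_j\in[0,1]$, and the covariates $\mathbf x_j,\mathbf z_j$. Let $\mathbf Z$ have rows $\mathbf z_j^T$. For $a:[0,1]\to\mathbb R^p$, let $a[D]$ be the vector with entries $\mathbf x_j^Ta(t_j)$. Then

$$\mathbf y=\alpha[D]+\mathbf Z\beta+\varepsilon,\qquad E(\varepsilon\mid D)=0,\qquad \operatorname{cov}(\varepsilon\mid D)=\Sigma=\Sigma_\Gamma(D).$$

Here $\Gamma=(\sigma^2,\tau)$, the function $\tau$ is symmetric, and $\Sigma_\Gamma(D)$ has diagonal entries $\sigma^2(t_j)$ and off-diagonal entries $\tau(t_j,t_k)$.

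Fix a constant $\Lambda$. Write $\mathcal H^s$ for the Hölder ball of order $s$ and radius $\Lambda$, so that $\mathcal H^1$ is a Lipschitz ball. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $\|\Gamma\|_2^2=\int\sigma^4+\iint\tau^2$.

### 2.1 Covariance Models

Fix $\gamma>0$. We assume that $\Gamma$ belongs to one of four classes $\mathcal C$. In each, $\Lambda^{-1}\le\sigma^2\le\Lambda$ and $|\tau|\le\Lambda$.

(a) *Known covariance*, $\nu=0$. The class has one member, whose $2\times2$ matrices $\Sigma_\Gamma$ have eigenvalues at least $\Lambda^{-1}$.

(b) *The FHL model*, $\nu=1$. Here $\sigma^2\in\mathcal H^\gamma$ and $\tau(t,t')=\sigma(t)\sigma(t')\rho(t,t',\theta)$, with $\theta$ in a bounded Euclidean set. The given family satisfies $|\rho|\le1$, is uniformly Lipschitz in $\theta$, and has $\sup_{t,t'}|\rho(t,t',\theta_0)|<1$ for some $\theta_0$.

(c) *Nonparametric covariance function*, $\nu=(2\gamma+1)/(\gamma+1)$. Here $\sigma^2,\tau\in\mathcal H^\gamma$, and $\tau$ is a nonnegative definite kernel.

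(d) *Unconstrained surface*, $\nu=2$. This is (c) without definiteness of $\tau$.

Model (c) describes a process with covariance $\tau$ observed with measurement error. Model (d) keeps only the smoothness that a bivariate smoother uses.

*Proposition 1.* In each model, $\mathcal C$ has an $\epsilon$-net for $\|\cdot\|_2$ with log-cardinality at most $C\epsilon^{-\nu/\gamma}$, for $0<\epsilon\le1$.

### 2.2 Estimation of $\Gamma$

Let $s>0$ be the smoothness of $\alpha$. Let $r\ge0$ be the smoothness of the regression of $\mathbf z$ on $\mathbf x$ in condition 5 of the Appendix. The value $r=0$ means that this condition is not imposed. Assume $s+r>1/2$, and define

$$\kappa=\begin{cases}1/(2s),& r\le s-1/2,\\ 2/(2s+2r+1),& s-1/2\le r\le s+1/2,\\ 1/(2s+1),& r\ge s+1/2.\end{cases}$$

Then $\kappa<1$. Divide $[0,1]$ into $K=\lceil C_0n^\kappa\rceil$ equal cells. Fix an integer $\ell\ge\max(s,r,\gamma)$. Let $\mathbf B(t)$ be an orthonormal basis of the piecewise polynomials of degree at most $\ell$, with each element supported on one cell. Thus $|\mathbf B(t)|^2\le CK$. Let $\mathbf H_i$ have rows $\mathbf x_{ij}^T\otimes\mathbf B(t_{ij})^T$, and put $\mathbf F_i=(\mathbf Z_i,\mathbf H_i)$.

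Split the subjects into two halves of size $m=n/2$. If $n$ is odd, discard one subject, which does not affect (2). Put $R_i=J_i+\max_j(|\mathbf x_{ij}|+|\mathbf z_{ij}|)$. For half $h$, let $\mathcal E_h$ be the observable event

$$\lambda_{\min}\Big(\frac1m\sum_iJ_i^{-1}\mathbf F_i^T\mathbf F_i\Big)\ge\frac1{C_1},\qquad \max_{\text{cells }A}\frac1m\sum_{i,j}R_i^5\,1(t_{ij}\in A)\le\frac{C_1}K.\tag{3}$$

On $\mathcal E_h$, regress $\mathbf y$ on $\mathbf F$ by ordinary least squares within the half, obtaining residuals $\hat\varepsilon_i$. Let $\mathcal N\subset\mathcal C$ be a net as in Proposition 1 with radius $\delta_n=n^{-\gamma/(2\gamma+\nu)}$. Define

$$\mathbb T(\Gamma',\Gamma'')=\frac1m\sum_i\Big[J_i^{-2}\big\{|\hat\varepsilon_i\hat\varepsilon_i^T-\Sigma_{\Gamma'}(D_i)|^2-|\hat\varepsilon_i\hat\varepsilon_i^T-\Sigma_{\Gamma''}(D_i)|^2\big\}\Big]_{C_1},$$

where $[\cdot]_{C_1}$ is truncation to $[-C_1,C_1]$. The estimator is

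$$\hat\Gamma_h=\arg\min_{\Gamma'\in\mathcal N}\max_{\Gamma''\in\mathcal N}\mathbb T(\Gamma',\Gamma'').$$

Off $\mathcal E_h$, let $\hat\Gamma_h$ be any fixed member of $\mathcal N$. The use of truncated loss differences follows Audibert and Catoni (2011).

## 3. ESTIMATION OF REGRESSION COEFFICIENTS

For a subject in the first half, form $\Sigma_{\hat\Gamma_2}(D_i)$ and raise every eigenvalue below $\Lambda^{-1}$ to $\Lambda^{-1}$. Call the result $\hat\Sigma_i$. Let $\hat\beta^{(1)}$ be the first $q$ coordinates of

$$\Big(\sum_i\mathbf F_i^T\hat\Sigma_i^{-1}\mathbf F_i\Big)^{-1}\sum_i\mathbf F_i^T\hat\Sigma_i^{-1}\mathbf y_i,$$

with sums over the first half. Define $\hat\beta^{(2)}$ by exchanging the halves. Set $\hat\beta=(\hat\beta^{(1)}+\hat\beta^{(2)})/2$ on $\mathcal E=\mathcal E_1\cap\mathcal E_2$, and $\hat\beta=0$ otherwise.

As in Huang et al. (2007) and Cheng et al. (2016), the same weights are used for both components of the mean. The bias is then controlled by a product of approximation errors, as in Donald and Newey (1994). The exchange of halves is ordinary cross-fitting, used for covariance weights by Young and Shah (2024) and Zhou and Zhang (2026).

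## 4. SAMPLING PROPERTIES

For functions $v(D)\in\mathbb R^J$, put $\langle v,v'\rangle=E\,v^T\Sigma^{-1}v'$, with norm $\|\cdot\|$. Let $\tilde{\mathbf Z}$ contain the residuals of the columns of $\mathbf Z$ after projection onto $\{a[D]:a\in L^2\}$. The matrix

$$\mathcal I=E\,\tilde{\mathbf Z}^T\Sigma^{-1}\tilde{\mathbf Z}$$

is the efficient information under normal errors (Cheng et al. 2016). In the spirit of Hodges and Lehmann (1970), define

$$\operatorname{def}_n(\tilde\beta,P)=n\Big\{\frac nq\,E_P(\tilde\beta-\beta)^T\mathcal I(\tilde\beta-\beta)-1\Big\}.$$

An estimator with deficiency $d=o(n)$ has the risk that the information bound assigns to about $n-d$ subjects.

Let $\mathcal P$ be the set of laws satisfying conditions 1–5 of the Appendix, and let $\mathcal P_G$ be the subset on which $\varepsilon$ is normal given $D$. In the following theorems, $s+r>1/2$, the class $\mathcal C$ is one of (a)–(d), and $d_n$ is as in (2).

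*Theorem 1.* Let $C_1$, and then $C_0$, be sufficiently large constants.

(a) For every $P\in\mathcal P$,

$$\sqrt n(\hat\beta-\beta)=\frac1{\sqrt n}\sum_{i=1}^n\mathcal I^{-1}\tilde{\mathbf Z}_i^T\Sigma_i^{-1}\varepsilon_i+o_P(1)\xrightarrow{\mathcal L}\mathrm N(0,\mathcal I^{-1}).$$

(b) For all large $n$, $\operatorname{def}_n(\hat\beta,P)\le Cd_n$ uniformly over $\mathcal P_G$. If $r>0$ or the covariance is known, the bound holds uniformly over $\mathcal P$.

*Theorem 2.* If $\Lambda$ is sufficiently large, there is $c>0$ such that, for all large $n$,

$$\inf_{\tilde\beta}\sup_{P\in\mathcal P_G}\operatorname{def}_n(\tilde\beta,P)\ge c\,d_n,$$

where the infimum is over all estimators.

Thus estimating the covariance leaves the order of the minimax deficiency unchanged exactly when $\nu/(2\gamma+\nu)\le\kappa$. The exponent $\kappa$ stops increasing once $r$ falls below $s-1/2$. A rougher design increases the bias, but it also leaves more variation in $\mathbf Z$ outside the span of $\mathbf H$, and the resulting reduction in variance pays for that bias.

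The same arguments settle the rate for the covariance function.

*Theorem 3.* In model (c), suppose that $\kappa\le\nu/(2\gamma+\nu)$ and that $\Lambda$ is sufficiently large. Then

$$\inf_{\tilde\tau}\sup_{P\in\mathcal P}E_P\iint(\tilde\tau-\tau)^2\asymp n^{-2\gamma(\gamma+1)/(2\gamma^2+4\gamma+1)}.$$

## 5. COMPARISON WITH EARLIER THEORY

### 5.1 Twice Differentiable Functions

The smoothness assumed by FHL corresponds to $s=\gamma=2$ and $r=1$. Table 1 lists the resulting orders, which are the same for $r=0$. The semiparametric model has the same order of deficiency as a known covariance, whereas the nonparametric model does not. Theorem 3 applies here and gives $n^{-12/17}$.

*Table 1. Minimax Deficiency for $s=\gamma=2$ and $r=1$*

| Covariance model | $\nu$ | Covariance term | Deficiency |
|---|---|---|---|
| Known | $0$ | none | $n^{1/4}$ |
| FHL model | $1$ | $n^{1/5}$ | $n^{1/4}$ |
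| Nonnegative definite kernel | $5/3$ | $n^{5/17}$ | $n^{5/17}$ |
| Unconstrained surface | $2$ | $n^{1/3}$ | $n^{1/3}$ |

### 5.2 The First-Order Variance

For the weights $\Sigma^{-1}$, FHL state the limiting variance $\mathbf B_0^{-1}$, where

$$\mathbf B_0=E(\mathbf Z-\tilde{\mathbf X})^T\Sigma^{-1}(\mathbf Z-\tilde{\mathbf X})$$

and $\tilde{\mathbf X}$ is the pointwise linear regression of $\mathbf z(t)$ on $\mathbf x(t)$. Each column of $\tilde{\mathbf X}$ has the form $a[D]$, so $\mathbf B_0\ge\mathcal I$. Equality holds under condition 5. The next result shows that their limit cannot hold in general without equality.

*Proposition 2.* Fix a design law and a covariance satisfying conditions 1, 2, and 4, with normal errors. Let $\tilde\beta$ be linear in the responses, with coefficients depending only on the designs. If $\sqrt n(\tilde\beta-\beta)\to\mathrm N(0,\mathbf V)$ for all $\beta$ and all twice continuously differentiable $\alpha$, then $\mathbf V\ge\mathcal I^{-1}$.

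The profile estimator of FHL is linear in this sense, and $\mathbf B_0>\mathcal I$ can occur under their conditions. Take $p=q=1$, $J=2$, independent uniform times, unit variances, and correlation $1/2$. Let $x(t)=\cos(t+U)$ and $z(t)=\sin(t+U)$, with $U$ uniform on $[0,2\pi]$ and independent of the times. Then $\tilde{\mathbf X}=0$. For $a(t)=t$, however,

$$\langle\mathbf Z,a[D]\rangle=\tfrac13E\{(t_1-t_2)\sin(t_1-t_2)\}>0,$$

so $\mathcal I<\|\mathbf Z\|^2=\mathbf B_0$. Pointwise orthogonality does not give orthogonality across visits. Lin and Carroll (2001) found related difficulties for profile kernel estimators.

## 6. DISCUSSION

Theorems 1 and 2 replace a first-order limit by a risk bound whose remainder has the optimal order. They cover estimated weights and coefficient functions with far fewer than two derivatives. In return, we require lighter covariate tails than FHL, an eigenvalue bound, and a correct covariance model.

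The results give orders, not exact constants. The estimator uses the smoothness indices and $\Lambda$, and the search over $\mathcal N$ is not computationally practical. We have not proved Theorem 1(b) for nonnormal errors when $r=0$ and the covariance is unknown.

## APPENDIX: CONDITIONS AND PROOFS

The class $\mathcal P$ is defined by the following conditions.

1. For a weight $W(D)$, consider the measures $E\{W\sum_j1(t_j\in\cdot)\}$ on $[0,1]$ and $E\{W\sum_{j\ne k}1((t_j,t_k)\in\cdot)\}$ on $[0,1]^2$. Both are at least $\Lambda^{-1}$ times Lebesgue measure when $W=J^{-2}$, and at most $\Lambda$ times Lebesgue measure when $W=e^{R/\Lambda}$.
2. $E\,J^{-1}|\mathbf Zb+a[D]|^2\ge\Lambda^{-1}(|b|^2+\int|a|^2)$ for all $b\in\mathbb R^q$ and $a\in L^2$.
3. $|\beta|\le\Lambda$, and the components of $\alpha$ belong to $\mathcal H^s$.
4. $E(\varepsilon\mid D)=0$, $\operatorname{cov}(\varepsilon\mid D)=\Sigma_\Gamma(D)\ge\Lambda^{-1}I$ with $\Gamma\in\mathcal C$, and $E(\varepsilon_j^4\mid D)\le\Lambda$.
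5. (Only if $r>0$.) $\mathbf z_j=\phi(t_j)^T\mathbf x_j+\eta_j$, where the entries of $\phi$ belong to $\mathcal H^r$. Given $J$ and all the $(t_k,\mathbf x_k)$, the vector $\eta_j$ has mean zero and fourth moment at most $\Lambda$.

Constants $c,C>0$ do not depend on $n$ or $P$. Conditions 1 and 2 give, for each fixed $k$,

$$E\,R^k|\mathbf Zb+a[D]|^2\le C\Big(|b|^2+\int|a|^2\Big)\le C\|\mathbf Zb+a[D]\|^2.\tag{A.1}$$

Hence $\mathcal I$ and $\mathbf G=E\,\mathbf F_i^T\Sigma_i^{-1}\mathbf F_i$ have eigenvalues in $[c,C]$. Both $\Sigma_i$ and $\hat\Sigma_i$ have eigenvalues in $[\Lambda^{-1},\Lambda J_i]$. For independent centered vectors, expanding the fourth power gives

$$E\Big|\sum\xi_i\Big|^4\le3\Big\{\sum(E|\xi_i|^4)^{1/2}\Big\}^2.\tag{A.2}$$

### Proof of Proposition 1

A Hölder ball of order $\gamma$ on $[0,1]^d$ has sup-norm entropy $O(\epsilon^{-d/\gamma})$ (van der Vaart and Wellner 1996, thm. 2.7.1). This handles (b), (d), and the variance function in (c). Case (a) is trivial.

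For (c), regard $\tau$ as a nonnegative operator on $L^2[0,1]$. Let $P_k$ project onto piecewise polynomials of degree at most $\ell$ on $2^k$ equal cells. Put $Q_0=P_0$ and $Q_k=P_k-P_{k-1}$. Taylor's theorem gives $\|\tau Q_k\|_{HS}\le C2^{-\gamma k}$.

For $k\ge1$, the range of $Q_k$ has an orthonormal basis of $O(2^k)$ functions $f$, each supported on an interval of length $2^{1-k}$ and orthogonal to polynomials of degree at most $\ell$. For each of them,

$$\iint f(t)\tau(t,t')f(t')\le C2^{-\gamma k}\Big(\int|f|\Big)^2\le C2^{-(\gamma+1)k}.$$

So $\operatorname{tr}(Q_k\tau Q_k)\le C2^{-\gamma k}$ for all $k\ge0$. Definiteness now bounds the nuclear norm:

$$\|Q_j\tau Q_k\|_*\le\|Q_j\tau^{1/2}\|_{HS}\|\tau^{1/2}Q_k\|_{HS}\le C2^{-\gamma(j+k)/2}.$$

By symmetry, it suffices to approximate the blocks $Q_j\tau Q_k$ with $j\le k$. Split the singular value decomposition of each block into pieces, where piece $i\ge0$ has the singular values with indices in $[2^i,2^{i+1})$. Only $i\le j+C$ occurs. Piece $(i,j,k)$ has rank at most $2^i$, both dimensions $O(2^k)$, and Frobenius norm at most

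$$B_{ijk}=C\min\{2^{-\gamma k},\,2^{-\gamma(j+k)/2-i/2}\}.$$

For $\epsilon'<B_{ijk}$, such matrices have an $\epsilon'$-net of log-cardinality at most $C2^{i+k}\log(2B_{ijk}/\epsilon')$. This follows by adding a radial grid to the bound $(9/\epsilon)^{(n_1+n_2+1)d}$ for $\epsilon$-nets of $n_1\times n_2$ matrices of rank at most $d$ and unit Frobenius norm (Candès and Plan 2011, lemma 3.1).

Define real numbers $k_*,j_*$ by $2^{-\gamma k_*}=\epsilon$ and $(\gamma+1)j_*=\gamma k_*$. Put $v=(x,y,z)=(i-j_*,\,j-j_*,\,k-k_*)$. We approximate piece $(i,j,k)$ to accuracy $\epsilon2^{-\eta|v|}$, for a small fixed $\eta>0$. The total error is at most $C\epsilon$.

A piece whose bound $B_{ijk}$ is below its required accuracy is replaced by zero. For every other piece, the three linear forms

$$L_1=z,\qquad L_2=\gamma(y+z)+x,\qquad L_3=\gamma(x-y)$$

are at most $C(\eta|v|+1)$. The forms are linearly independent, and their sum is $(\gamma+1)(x+z)$. Using $L=2\max(L,0)-|L|$, we get

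$$(\gamma+1)(x+z)\le C(\eta|v|+1)-\sum_l|L_l|\le C-c|v|$$

when $\eta$ is small. The total log-cardinality is therefore at most

$$C2^{j_*+k_*}\sum_v2^{-c|v|}(1+|v|)\le C\epsilon^{-\nu/\gamma}.$$

Rescaling $\epsilon$ and moving the centers into $\mathcal C$ completes the proof.

### Three Lemmas

Choose a piecewise polynomial $\alpha_K$ with $\sup|\alpha-\alpha_K|\le CK^{-s}$, and put $\mu_i=(\alpha-\alpha_K)[D_i]$. In sample expressions, symbols without a subject index are stacked over one half, and $\Sigma,\hat\Sigma$ are block diagonal. Write $|v|_k^2=\sum_iJ_i^k|v_i|^2$. On $\mathcal E_h$, (3) implies that, for all $u$,

$$|\mathbf Fu|_{-1}^2\ge cm|u|^2,\qquad|\mathbf Fu|_3^2\le Cm|u|^2,\qquad|\mu|_3^2\le CmK^{-2s}.\tag{A.3}$$

*Lemma A.1.* For a sufficiently large $C_1$ not depending on $C_0$, $P(\mathcal E^c)=O(n^{-2})$.

*Proof.* By (A.1) and condition 2, there is a constant $R_0$ such that the matrices $J_i^{-1}\mathbf F_i^T\mathbf F_i1(R_i\le R_0)$ have mean at least $I/(2\Lambda)$. Their norms are at most $CK$. For independent nonnegative definite $k\times k$ matrices of norm at most $L$, whose expected sum has least eigenvalue $\lambda$, the sum has least eigenvalue below $\lambda/2$ with probability at most $ke^{-\lambda/(8L)}$ (Tropp 2012, thm. 1.1). So the first part of (3) fails with probability at most $CKe^{-cm/K}$.

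With probability $1-O(n^{-2})$, all $R_i\le C\log n$. After this truncation, each sum in the second part of (3) has mean at most $Cm/K$ and independent nonnegative subject contributions bounded by $C(\log n)^6$. Bernstein's inequality and a union bound finish the proof, because $\kappa<1$. ∎

*Lemma A.2.* $E\,1_{\mathcal E_h}\|\hat\Gamma_h-\Gamma\|_2^2\le Cd_n/n$.

*Proof.* We first bound the residuals, conditionally on designs in $\mathcal E_h$. Let $f$ be row $(i,j)$ of $\mathbf F$, so that $|f|^2\le CKR_i^2$. Then

$$\hat\varepsilon_{ij}-\varepsilon_{ij}=\mu_{ij}-f^T(\mathbf F^T\mathbf F)^{-1}\mathbf F^T(\varepsilon+\mu).$$

By (A.2) and (A.3), the term involving $\varepsilon$ has $L^4$ norm at most $CR_i(K/n)^{1/2}$.

Write $(b,a)=(\mathbf F^T\mathbf F)^{-1}\mathbf F^T\mu$. By (A.3), $|b|\le CK^{-s}$. Columns of $\mathbf H$ from different cells are orthogonal, so the coefficients $a_A$ of cell $A$ come from regressing $\mu-\mathbf Zb$ on that cell's columns. Hence

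$$|a_A|^2\le\frac Cm\sum_{t_{ij}\in A}(\mu_{ij}-\mathbf z_{ij}^Tb)^2\le CK^{-2s-1}.$$

The terms involving $\mu$ are thus at most $CR_iK^{-s}\le CR_i(K/n)^{1/2}$. Put $U_i=J_i^{-2}|\hat\varepsilon_i\hat\varepsilon_i^T-\varepsilon_i\varepsilon_i^T|^2$, with average $\bar U$. The Cauchy–Schwarz inequality and (3) give $E1_{\mathcal E_h}\bar U\le CK/n$.

Now choose $\Gamma_0\in\mathcal N$ within $\delta_n$ of $\Gamma$. For $\Gamma'\in\mathcal N$, put $Y_i=J_i^{-2}|\Sigma_{\Gamma'}(D_i)-\Sigma_{\Gamma_0}(D_i)|^2$ and $\varrho^2(\Gamma')=EY_i$. Then $Y_i\le4\Lambda^2$, and condition 1 gives $\varrho(\Gamma')\asymp\|\Gamma'-\Gamma_0\|_2$. Let $X_i$ be the untruncated summand of $\mathbb T(\Gamma',\Gamma_0)$ with $\varepsilon_i$ in place of $\hat\varepsilon_i$. By condition 4,

$$EX_i\ge\varrho^2/2-C\delta_n^2,\qquad EX_i^2\le C\varrho^2.$$

Truncation changes the mean by at most $EX_i^2/C_1\le\varrho^2/8$. Replacing $\varepsilon_i$ by $\hat\varepsilon_i$ changes the summand by at most $Y_i/8+8U_i$.

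The variables $[X_i]_{C_1}-Y_i/8$ are bounded, with mean at least $\varrho^2/4-C\delta_n^2$ and variance at most $C\varrho^2$. Also $\log|\mathcal N|\le Cn\delta_n^2$. By Bernstein's inequality, on $\mathcal E_h$ and outside an event of probability $e^{-x}$,

$$\mathbb T(\Gamma',\Gamma_0)\ge\varrho^2(\Gamma')/8-\zeta\quad\text{for all }\Gamma'\in\mathcal N,\qquad\zeta=C(\delta_n^2+x/n)+8\bar U.$$

Because $\mathbb T$ is antisymmetric, $\max_{\Gamma'}\mathbb T(\Gamma_0,\Gamma')\le\zeta$. Therefore $\mathbb T(\hat\Gamma_h,\Gamma_0)\le\zeta$, and $\varrho^2(\hat\Gamma_h)\le16\zeta$. Integrating over $x$ gives the result. ∎

From here on we work in the first half; the second is symmetric. Define

$$\Pi=\Sigma^{-1}-\Sigma^{-1}\mathbf H(\mathbf H^T\Sigma^{-1}\mathbf H)^{-1}\mathbf H^T\Sigma^{-1}.$$

Let $\hat\Pi$ use $\hat\Sigma$ in place of $\Sigma$, and let $\hat\Pi_F$ also use $\mathbf F$ in place of $\mathbf H$. Let $\mathcal E'\supset\mathcal E_1$ be the event that (A.3) holds with $\mathbf H$ in place of $\mathbf F$. This event does not involve the $\mathbf z_{ij}$. On $\mathcal E'$ we can write $\hat\Pi v=\hat\Sigma^{-1}(v-\mathbf H\zeta)$ with $m|\zeta|^2\le C|v|^2$. Hence

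$$|\hat\Pi v|_1\le C|v|_1.\tag{A.4}$$

The same bound holds for $\Pi$, and for $\hat\Pi_F$ on $\mathcal E_1$.

Let $E_2$ denote expectation given the second half. Put $\Omega=n\|\hat\Gamma_2-\Gamma\|_2^2+K$, so that $E1_{\mathcal E_2}\Omega\le Cd_n$.

*Lemma A.3.* If $v_i=v(D_i)$ and $|v_{ij}|\le R_i$, then

$$\big\{E_21_{\mathcal E'}|(\hat\Sigma-\Sigma)\Pi v|_1^4\big\}^{1/2}\le C\Omega.$$

*Proof.* Let $a[D]$ be the projection of $v$, under $\langle\cdot,\cdot\rangle$, onto the functions with piecewise polynomial $a$. By (A.1), $\int|a|^2\le C$.

We claim that $\sup|a|\le C$. For a cell $A$, put $a_A=a1_A$. Then $\langle a[D],a_A[D]\rangle=\langle v,a_A[D]\rangle$. The diagonal entries of $\Sigma^{-1}$ are at least $\Lambda^{-1}$, so by condition 2 they contribute at least $c\int|a_A|^2$ to the left side. By condition 1, the off-diagonal contribution and the right side are each at most $C\int|a_A|$ in absolute value. Thus $\int|a_A|^2\le C/K$. The claim follows from $|\mathbf B|^2\le CK$.

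Put $v_i^\circ=v_i-a[D_i]$. Then $\Pi v=\Sigma^{-1}(v^\circ-\mathbf H\zeta)$ with $|\zeta|\le Cm^{-1}|\mathbf H^T\Sigma^{-1}v^\circ|$. By (A.3),

$$|(\hat\Sigma-\Sigma)\Pi v|_1^2\le C\sum_iR_i^4|\hat\Sigma_i-\Sigma_i|^2+Cm^{-1}|\mathbf H^T\Sigma^{-1}v^\circ|^2.$$

Raising eigenvalues is a Frobenius projection onto a convex set containing $\Sigma_i$, so it does not increase the error. By condition 1, the independent terms of the first sum have first and second moments at most $C\|\hat\Gamma_2-\Gamma\|_2^2$. That sum therefore has $L^2$ norm at most $C\Omega$. The vector $\mathbf H^T\Sigma^{-1}v^\circ$ is a sum of independent centered vectors with norms at most $CK^{1/2}R_i^3$. By (A.2), the last term has $L^2$ norm at most $CK$. ∎

### Proof of Theorem 1

Let $e$ range over the $q$ columns of $\mathcal I^{1/2}$, padded with zeros where needed. The loss is $\sum_e\{e^T(\hat\beta-\beta)\}^2$. Put $\mathbf M=\mathbf Z^T\Pi\mathbf Z$ and

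$$w=\Sigma^{-1}\mathbf F(\mathbf F^T\Sigma^{-1}\mathbf F)^{-1}e=\Pi\mathbf Z\mathbf M^{-1}e.$$

Define $\hat{\mathbf M}$ and $\hat w$ using $\hat\Sigma$, and let $\Delta=\hat w-w$. On $\mathcal E_1$, both $\mathbf M^{-1}$ and $\hat{\mathbf M}^{-1}$ have norm at most $C/n$. Also $\mathbf F^T\Delta=0$, and

$$e^T(\hat\beta^{(1)}-\beta)=w^T\varepsilon+w^T\mu+\Delta^T\varepsilon+\Delta^T\mu.\tag{A.5}$$

*Step 1: Variance.* Put $u=\mathbf G^{-1}e$, $f=\tilde{\mathbf Z}_i\mathcal I^{-1}e$, and $f_K=\mathbf F_iu$. Since $\langle f,\mathbf Z_ib+a[D_i]\rangle=e^Tb$, the function $f_K$ is the projection of $f$ onto the span of the columns of $\mathbf F_i$. Hence

$$g_e:=\|f-f_K\|^2=1-u^Te.$$

Let $g=\sum_eg_e\le q$ and $\hat{\mathbf G}=m^{-1}\mathbf F^T\Sigma^{-1}\mathbf F$. By (A.1), $E|\hat{\mathbf G}u-e|^2\le CK/n$. So $\hat u=\hat{\mathbf G}^{-1}e$ satisfies $E1_{\mathcal E}|\hat u-u|^2\le CK/n$. Now

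$$m\,w^T\Sigma w=2u^Te-u^T\hat{\mathbf G}u+(\hat{\mathbf G}u-e)^T\hat{\mathbf G}^{-1}(\hat{\mathbf G}u-e).$$

Here $Eu^T\hat{\mathbf G}u=u^Te$ and $E1_{\mathcal E^c}u^T\hat{\mathbf G}u\le CP(\mathcal E^c)^{1/2}$. It follows that

$$E1_{\mathcal E}\,m\,w^T\Sigma w\le1-g_e+CK/n.\tag{A.6}$$

*Step 2: Bias.* Put $B_n=K^{-2s}(g+K/n)$ if $r=0$, and $B_n=K^{-2s}(g+1/n)$ if $r>0$. We show that

$$\sum_eE1_{\mathcal E}(w^T\mu)^2\le C_2B_n\le\frac g{4n}+\frac{Cd_n}{n^2},\tag{A.7}$$

where $C_2$ does not depend on $C_0$.

Suppose $r=0$. Write

$$w^T\mu=m^{-1}u^T\mathbf F^T\Sigma^{-1}\mu+m^{-1}(\hat u-u)^T\mathbf F^T\Sigma^{-1}\mu.$$

Since $\langle f,\mu_i\rangle=0$, the first term has mean $\langle f_K-f,\mu_i\rangle$, whose square is at most $Cg_eK^{-2s}$. Its variance is at most $CK^{-2s}/n$. On $\mathcal E$, the second term is at most $C|\hat u-u|K^{-s}$ in absolute value. This gives the first inequality in (A.7).

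Suppose $r>0$. Then $\tilde{\mathbf Z}=\eta$, the matrix with rows $\eta_j^T$. Let $\phi_K$ be the cellwise $L^2$ projection of $\phi$ onto the piecewise polynomials; it is uniformly bounded. By (A.1),

$$g\asymp\int|\phi-\phi_K|^2\le CK^{-2r}.$$

The stacked matrix $\mathbf U=(\phi-\phi_K)[D]$ therefore satisfies $E|\mathbf U|^4\le C(ng+1)^2$.

Let $\mathcal G$ be generated by the second half and by the $J_i,t_{ij},\mathbf x_{ij}$ of the first. For $\mathcal G$-measurable $v$, we have $\mathbf Z^T\hat\Pi v=(\mathbf U+\eta)^T\hat\Pi v$. By (A.2), (A.4), and condition 5, on $\mathcal E'$,

$$\{E(|\mathbf Z^T\hat\Pi v|^4\mid\mathcal G)\}^{1/4}\le C(|\mathbf U|+1)|v|_1.\tag{A.8}$$

The same holds for $\Pi$. Put $b=\mathbf M^{-1}\mathbf Z^T\Pi\mu$, so that $w^T\mu=e^Tb$. Taking $v=\mu$ gives

$$(E1_{\mathcal E_1}|b|^4)^{1/2}\le CB_n,\tag{A.9}$$

which again proves the first inequality in (A.7).

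For the second inequality, if $r\le s-1/2$ then $K^{-2s}\le C_0^{-2s}/n$, and we take $C_0$ large. This case includes $r=0$. Otherwise $B_n\le C(K^{-2s-2r}+K^{-2s}/n)\le CK/n^2$, by the definition of $\kappa$.

*Step 3: Estimated weights.* Direct multiplication gives $\Delta=\hat\Pi_F(\Sigma-\hat\Sigma)w$. Apply (A.4), and then Lemma A.3 to the columns of $\mathbf Z$. This yields $E1_{\mathcal E}|\Delta|_1^2\le Cd_n/n^2$. Since $\Delta$ does not depend on the responses of its own half,

$$E1_{\mathcal E}(\Delta^T\varepsilon)^2\le Cd_n/n^2.\tag{A.10}$$

If $r=0$, then $|\mu|\le C$ on $\mathcal E$, so $\Delta^T\mu$ satisfies the same bound.

If $r>0$, use $\hat\Pi-\Pi=\hat\Pi(\Sigma-\hat\Sigma)\Pi$ and $\mathbf Z^T\Pi(\mu-\mathbf Zb)=0$ to write

$$\Delta^T\mu=e^T\hat{\mathbf M}^{-1}\mathbf Z^T\hat\Pi(\Sigma-\hat\Sigma)(\Pi\mu-\Pi\mathbf Zb).$$

For the part involving $\Pi\mu$, apply (A.8), the Cauchy–Schwarz inequality, and Lemma A.3 with $v=cK^s\mu$. Its second moment on $\mathcal E_1$, under $E_2$, is at most $Cn^{-2}(ng+1)K^{-2s}\Omega=CB_n\Omega/n$. The square of the other part is at most $Cn^{-1}|(\hat\Sigma-\Sigma)\Pi\mathbf Z|^2|b|^2$, and Lemma A.3 and (A.9) give the same bound. Since $B_n\le C/n$,

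$$E1_{\mathcal E}(\Delta^T\mu)^2\le CB_nd_n/n\le Cd_n/n^2.\tag{A.11}$$

*Step 4: Combining the halves.* Let $L$ be the average over the halves of the first term in (A.5), and let $Q$ be the average of the other three. Steps 1–3 give

$$\sum_eE1_{\mathcal E}L^2\le\frac{q-g}n+\frac{Cd_n}{n^2},\qquad\sum_eE1_{\mathcal E}Q^2\le\frac g{2n}+\frac{Cd_n}{n^2}.\tag{A.12}$$

On $\mathcal E$, the difference between $\sqrt nL$ and $n^{-1/2}\sum_if(D_i)^T\Sigma_i^{-1}\varepsilon_i$ has second moment at most $C(g+K/n)$. For fixed $P$, $g\to0$, because piecewise polynomials approximate every $L^2$ function. Part (a) follows from (A.12) and the central limit theorem.

For part (b), it remains to bound $E1_{\mathcal E}LQ$. The terms $w^T\mu$ depend only on the designs and contribute zero. The terms $\Delta^T\varepsilon$ also contribute zero. To see this, condition on all designs and on the other half, and note that $\Delta^T\Sigma w=0$ because $\Sigma w$ lies in the range of $\mathbf F$. Only the terms $\Delta^T\mu$ remain, and there are three cases.

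- If the covariance is known, then $\Delta=0$.
- If the errors are normal, then given the designs, $L$ is independent of the least squares residuals of both halves, again because $\Sigma w$ lies in the range of $\mathbf F$. Each $\Delta^T\mu$ is a function of those residuals and the designs, so it contributes zero. This argument is from Rothenberg (1984).
- If $r>0$, then (A.11) and (A.7) give $2\sum_e|E1_{\mathcal E}LQ|\le C(B_nd_n/n^2)^{1/2}\le g/(2n)+Cd_n/n^2$.

In each case, the negative term $-g/n$ in (A.12) absorbs the positive terms in $g$. Thus $\sum_eE1_{\mathcal E}(L+Q)^2\le q/n+Cd_n/n^2$. The loss on $\mathcal E^c$ is bounded, and Lemma A.1 completes the proof.

### Proof of Theorem 2

Take $J=2$ with independent uniform times. Let $\mathbf x_j$ have first coordinate 1 and independent standard normal other coordinates. Let $\mathbf z_j$ be $(\phi(t_j),0,\dots,0)^T$ plus an independent standard normal vector. Take $\alpha=(\alpha_1,0,\dots,0)^T$ and normal errors. All the families below lie in $\mathcal P_G$ when $\Lambda$ and $n$ are large. Their information is $\iota I_q$, where $\iota=E\operatorname{tr}\Sigma_i^{-1}\in[c,C]$.

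Vectors are now stacked over all $n$ subjects. Write $\mathbf W=\Sigma^{-1}$, and let $\eta\in\mathbb R^{2n}$ be the noise in the first column of $\mathbf Z$.

*An information inequality.* We use a form of the van Trees inequality (Gill and Levit 1995; Bobrovsky, Mayer-Wolf, and Zakai 1987). Give $b=\beta_1$ the density $\delta^{-1}\cos^2\{\pi b/(2\delta)\}$ on $[-\delta,\delta]$, where $\delta\le1$. Its score $S_0$ has variance $\pi^2/\delta^2$. Give the other coordinates of $\beta$ independent priors of the same form with $\delta=1$. The nuisance prior may depend on $b$.

Let $S$ be the derivative in $b$ of the log joint density of data and parameters. Integration by parts gives $E(\tilde\beta_1-b)S=1$. If $E(T\mid\text{data},\beta)=0$, then the Cauchy–Schwarz inequality gives

$$E(\tilde\beta_1-b)^2\ge1/E(S-T)^2.$$

Let $\bar\iota$ be the prior mean of $\iota$. With $T=0$, the same argument bounds the risk of each other coordinate below by $1/(n\bar\iota+\pi^2)$. Suppose that

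$$E(S-T)^2\le n\bar\iota-cd,\qquad\operatorname{var}(\iota)\le C/n.\tag{A.13}$$

Then $E(1/\iota)\le(1+C/n)/\bar\iota$. If $d^*$ is the maximal deficiency of $\tilde\beta$, comparing with its Bayes risk gives

$$\frac{q(1+d^*/n)(1+C/n)}{n\bar\iota}\ge\frac1{n\bar\iota-cd}+\frac{q-1}{n\bar\iota+\pi^2}.$$

Hence $d^*\ge c'd-C$. It suffices to establish (A.13) with $d\asymp n^\kappa$ and, when $\nu>0$, with $d\asymp n^{\nu/(2\gamma+\nu)}$.

Fix a nonzero smooth $\psi$ supported in $(0,1)$, with $|\psi|\le1$. A *bump* is a translate and dilate of $\psi$ fitted to a cell. For $K$ equal cells, let $\psi_k$ denote both the $k$th bump and its vector of values at the observed times. A combination of these bumps with coefficients at most $K^{-s}$ has bounded Hölder norm of order $s$. Unless it is being perturbed, the covariance is a fixed member of $\mathcal C$ with uniformly positive definite $2\times2$ matrices.

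*Construction 1: $d\asymp n^\kappa$ when $r\le s+1/2$.* We use correlated signs, as in Robins et al. (2009). Let

$$\phi=u\sum_k\omega_k\psi_k,\qquad\alpha_1=v\sum_k\xi_k\psi_k,\qquad u^2,v^2\le K/n.$$

Given $b$, the pairs $(\omega_k,\xi_k)\in\{-1,1\}^2$ are independent, with probabilities $(1-\lambda b\omega_k\xi_k)/4$. Take $\delta=1/(2\lambda)$. Put $U_k=\psi_k^T\eta$, $V_k=\psi_k^T\mathbf W\varepsilon$, $P_k=|\psi_k|^2$, and $Q_k=\psi_k^T\mathbf W\psi_k\asymp P_k$. Then

$$S=\eta^T\mathbf W\varepsilon+u\sum_k\omega_kV_k-\lambda\sum_k\frac{\omega_k\xi_k}{1-\lambda b\omega_k\xi_k}+S_0.$$

Given the data, $\beta$, and the other pairs, the probability that pair $k$ equals $(\omega,\xi)$ is proportional to $(1-\lambda b\omega\xi)\exp(\omega A_k+\xi B_k)$, where

$$A_k=uU_k+u^2\omega_kP_k,\qquad B_k=vV_k+v^2\xi_kQ_k.$$

Both quantities are functions of the conditioning variables. The conditional mean of the $k$th fraction in $S$ is therefore

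$$G_k=\frac{x_k}{1-\lambda bx_k},\qquad x_k=\tanh A_k\tanh B_k.$$

Choose $T$ so that $S-T$ is $S$ with each fraction replaced by $G_k$. Then $E(T\mid\text{data},\beta)=0$. Each $G_k$ has mean zero given $b$ and the times, and $S_0$ is orthogonal to the other terms of $S-T$.

Gaussian integration by parts, first in $\eta$ and then in $V_k$, gives

$$E(\eta^T\mathbf W\varepsilon\,G_k)=uv\,E\Big\{Q_k\operatorname{sech}^2A_k\operatorname{sech}^2B_k\,\frac{1+\lambda bx_k}{(1-\lambda bx_k)^3}\Big\}\ge c_1uv\,\frac nK.$$

For the inequality, note that $|\lambda b|\le1/2$ and that $P_k\asymp n/K$ with probability tending to 1. On that event, $A_k$ and $B_k$ have bounded conditional second moments.

To bound $E(\sum_kG_k)^2$, condition on everything except $\varepsilon$. The covariance matrix of $(V_k)$ is at most $C\operatorname{diag}(P_k)$, and $|\partial G_k/\partial V_k|\le4v|A_k|$. By the Gaussian Poincaré inequality, the conditional variance is at most $Cv^2\sum_kP_kA_k^2$. The conditional mean is a sum of functions of $(U_k,\omega_k,\xi_k)$. Given $b$ and the times, these functions are independent and centered, and each has second moment at most that of $G_k$. Since $|G_k|\le2|A_kB_k|$ and $EP_k^j\le C(n/K)^j$ for $j\le4$,

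$$E\Big(\sum_kG_k\Big)^2\le Cu^2v^2n^2/K.$$

Finally, $u\sum_k\omega_kV_k$ is orthogonal to $\eta^T\mathbf W\varepsilon$ and has second moment at most $Cu^2n$. Thus

$$E(S-T)^2\le n\iota-2c_1\lambda uvn+C_3\big(\lambda^2u^2v^2n^2/K+u^2n+\lambda^2\big).$$

Put $x=c_1/C_3$ and choose

$$\lambda=\frac{xK}{uvn},\qquad u=\min\{K^{-r},\epsilon(K/n)^{1/2}\},\qquad v=\min\{K^{-s},(K/n)^{1/2}\},$$

where $0<\epsilon\le\min(1,x)$ and $C_3\epsilon^2\le c_1x/4$. Then $\lambda\ge1$, and

$$E(S-T)^2\le n\iota-\tfrac34c_1xK+C_3x^2K/\Theta^2,$$

where

$$\Theta=\frac{uvn}{\sqrt K}=\min\{nK^{-r-s-1/2},\ \sqrt nK^{-r},\ \epsilon\sqrt nK^{-s},\ \epsilon\sqrt K\}.$$

When $r\le s+1/2$, we have $\kappa(r+s+1/2)\le1$, $\kappa r\le1/2$, and $\kappa s\le1/2$. Taking $K=\lfloor\epsilon'n^\kappa\rfloor$ with $\epsilon'$ small therefore makes $\Theta$ exceed any prescribed constant for large $n$. Since $\iota$ is constant in this family, (A.13) holds with $d=K$.

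*Construction 2: the remaining cases.* Take $\phi=0$ and $\delta=1$. The nuisance parameter is $\omega\in[-1,1]^d$, whose coordinates are independent of each other and of $\beta$, with density $\cos^2(\pi\omega_k/2)$. Each family has an amplitude $a$ with $na^2\asymp d$.

Let $S_k$ be the derivative of the log joint density in $\omega_k$. It is the sum of the subject scores $\ell_{ik}$ and a prior score, and $E(S_k\mid\text{data},\beta)=0$. We choose vectors $g_k\in\mathbb R^{2n}$ with disjoint supports and subject blocks $g_{ik}$. They are functions of the data and $\beta$, and they do not involve $\eta$ once the times and $\varepsilon$ are fixed. Put

$$T_0=\sum_k(\eta^Tg_k)S_k.$$

Here $S=\eta^T\mathbf W\varepsilon+S_0$. Averaging over $\eta$ gives

$$EST_0=\sum_kE(g_k^T\mathbf W\varepsilon)S_k,\qquad ET_0^2=\sum_kE|g_k|^2S_k^2.$$

We verify below that $EST_0\ge can$ and that, conditionally on $\omega$,

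$$E|g_{ik}|^2(1+\ell_{ik}^2)\le C/d,\qquad E\ell_{ik}^2\le Ca^2/d.\tag{A.14}$$

The subject scores are independent and centered, so (A.14) gives

$$E\Big\{|g_k|^2\Big(\sum_i\ell_{ik}\Big)^2\,\Big|\,\omega\Big\}\le\frac{Cn}d+\frac{Cn^2a^2}{d^2}\le\frac{Cn}d.$$

The prior score contributes at most $Cn/d$ as well, so $ET_0^2\le Cn$. The best multiple $T$ of $T_0$ then satisfies $E(S-T)^2\le n\bar\iota+\pi^2-ca^2n$, which is the first part of (A.13).

(i) *The coefficient function, when $r>s+1/2$.* Take $d=\lceil n^{1/(2s+1)}\rceil$ bumps, $a=d^{-s}$, $\alpha_1=a\sum_k\omega_k\psi_k$, and $g_k=\psi_k$. Then $\sum_i\ell_{ik}=a\psi_k^T\mathbf W\varepsilon$. Hence (A.14) holds, and $EST_0=a\sum_kE\psi_k^T\mathbf W\psi_k\ge can$. The information $\iota$ is constant.

In the next three families, $\alpha=0$, so $\varepsilon=\mathbf y-\mathbf Z\beta$. We take $g_{ik}=\mathbf D_{ik}\varepsilon_i$, where the symmetric $2\times2$ matrix $\mathbf D_{ik}$ depends only on the times. Writing $\partial_k=\partial/\partial\omega_k$,

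$$\ell_{ik}=\tfrac12\{\varepsilon_i^T\mathbf W_i(\partial_k\Sigma_i)\mathbf W_i\varepsilon_i-\operatorname{tr}(\mathbf W_i\partial_k\Sigma_i)\}.$$

The conditional mean of $g_k^T\mathbf W\varepsilon$ is $\sum_i\operatorname{tr}\mathbf D_{ik}$, which does not involve $\omega$. So the prior score contributes nothing, and

$$EST_0=\sum_{i,k}E\operatorname{tr}(\mathbf D_{ik}\mathbf W_i\partial_k\Sigma_i).\tag{A.15}$$

(ii) *Model (b).* Take $d=\lceil n^{1/(2\gamma+1)}\rceil$ bumps, $a=d^{-\gamma}$, $\log\sigma=a\sum_k\omega_k\psi_k$, and $\theta=\theta_0$. Let $\mathbf D_{ik}=\operatorname{diag}\{\psi_k(t_{i1}),\psi_k(t_{i2})\}$. Then $\partial_k\Sigma_i=a(\mathbf D_{ik}\Sigma_i+\Sigma_i\mathbf D_{ik})$, and the trace in (A.15) is at least $a|\mathbf D_{ik}|^2$.

(iii) *Model (c).* Take $\sigma^2=1$ and

$$M=\lceil n^{1/(2\gamma+\nu)}\rceil,\qquad N=\lceil M^{\gamma/(\gamma+1)}\rceil,\qquad a=M^{-\gamma},\qquad d=NM.$$

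Let $\psi_l^-$ be bumps on $N$ equal cells of $[0,1/2]$, and let $\psi_j^+$ be bumps on $M$ equal cells of $[1/2,1]$. Define the nonnegative definite kernel

$$\tau=\sum_{l=1}^Nf_l\otimes f_l,\qquad f_l=N^{-\gamma/2}\psi_l^-+aN^{\gamma/2}\sum_{j=1}^M\omega_{lj}\psi_j^+.$$

For $k=(l,j)$, put $\chi_k=\psi_l^-\otimes\psi_j^++\psi_j^+\otimes\psi_l^-$. Then

$$\tau=N^{-\gamma}\sum_l\psi_l^-\otimes\psi_l^-+a\sum_k\omega_k\chi_k+a^2N^\gamma\sum_{j,j'}\Big(\sum_l\omega_{lj}\omega_{lj'}\Big)\psi_j^+\otimes\psi_{j'}^+.\tag{A.16}$$

The coefficients in the last sum are at most $a^2N^{\gamma+1}\le CM^{-\gamma}$, and $N\le M$. So each of the three sums has bounded Hölder norm of order $\gamma$, and $\sup|\tau|\to0$.

Moreover, $\partial_k\tau-a\chi_k$ is bounded by $Ca/N$ and is supported on a subset of $[1/2,1]^2$ with area at most $1/M$. Let $\mathbf D_{ik}$ have zero diagonal and off-diagonal entries $\chi_k(t_{i1},t_{i2})$. Wherever $\mathbf D_{ik}\ne0$, we have $\partial_k\Sigma_i=a\mathbf D_{ik}$. Hence the trace in (A.15) is at least $ca|\mathbf D_{ik}|^2$.

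(iv) *Model (d).* Use (iii) with $\nu=2$ and $N=M$, keeping only the middle sum in (A.16).

In (ii)–(iv), the $g_k$ have disjoint supports, and conditionally on $\omega$,

$$E|\mathbf D_{ik}|^2\asymp1/d,\qquad|\partial_k\Sigma_i|\le Ca,\qquad E|\partial_k\Sigma_i|\le Ca/d.$$

These bounds give (A.14) and $EST_0\ge can$. They also give $|\partial_k\iota|\le Ca/d$, so the Efron–Stein inequality yields $\operatorname{var}(\iota)\le Ca^2/d\le C/n$. Thus (A.13) holds with $d\asymp n^{\nu/(2\gamma+\nu)}$, and the proof is complete.

### Proof of Theorem 3

The stated rate is $\delta_n^2=n^{-2\gamma/(2\gamma+\nu)}$. The upper bound follows from Lemmas A.1 and A.2.

For the lower bound, use family (iii). The $\chi_k$ are orthogonal to each other and to the other two sums in (A.16), and $\iint\chi_k^2\asymp1/d$. Put $\tilde\omega_k=\iint\tilde\tau\chi_k/(a\iint\chi_k^2)$. Bessel's inequality gives

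$$\iint(\tilde\tau-\tau)^2\ge\frac{ca^2}d\sum_k(\tilde\omega_k-\omega_k)^2.$$

Integration by parts gives $E(\tilde\omega_k-\omega_k)S_k=1$, and (A.14) gives $ES_k^2\le C$. So $E(\tilde\omega_k-\omega_k)^2\ge c$, and the Bayes risk is at least $ca^2\asymp\delta_n^2$.

### Proof of Proposition 2

Fix $e\in\mathbb R^q$, and write $e^T\tilde\beta=w^T\mathbf y$, stacking all subjects. When $\alpha=0$ and $\beta=0$, the statistic $\sqrt n\,w^T\varepsilon$ is conditionally normal with variance $nw^T\Sigma w$. Convergence of its characteristic function is convergence of the Laplace transform of that variance. Hence $nw^T\Sigma w\to e^T\mathbf Ve$ in probability.

Consistency at $(\beta,\alpha)=(b,a)$ gives $w^T(\mathbf Zb+a[D])\to e^Tb$ in probability. By the Cauchy–Schwarz inequality and the law of large numbers,

$$(e^Tb)^2\le e^T\mathbf Ve\;\|\mathbf Zb+a[D]\|^2.$$

Smooth functions are dense in $L^2$, so the infimum of the squared norm over $a$ is $b^T\mathcal Ib$. Taking $b=\mathcal I^{-1}e$ gives $e^T\mathbf Ve\ge e^T\mathcal I^{-1}e$.
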